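# THE EXACT WORST-CASE RATE OF THE PATH BASED TARGET LEVEL ALGORITHM WITH A RETURN STEP ON PARACONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the guarantees of the path based target level (PBTL) algorithm, used by Dinc Yalcin in the weak subgradient method, extend to nonconvex problems on a box. The algorithm can fail to reach stationarity. If it returns to the best point whenever the target gap is halved, and the path bound is constant, then its best points cluster only at stationary points of any semismooth objective.

Our main result is a sharp lower bound for paraconvex functions, whose subgradients are weak subgradients with scalar part $\rho r^\nu$ on balls of radius $r$, where $0<\nu\le1$. Let the path bound be proportional to the power $\beta\in[0,1)$ of the target gap. With the return step, the worst-case number of iterations needed to reach an $\varepsilon$-stationary point has exact order $\varepsilon^{-E}$, where $E=(2-\beta)\max\{1+1/\nu,\,2/(1-\beta)\}$. The lower bound holds on a cube of any fixed dimension above an absolute constant, for a constant relaxation parameter and sufficiently large constants in the function class. In this setting a constant path bound gives $E=2+2/\nu$. No bounded sequence of path bounds gives an exponent below $3+1/\nu$, and none attains $3+1/\nu$ for two values of $\nu$.

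*2020 Mathematics Subject Classification.* 90C26, 90C60, 65K05, 49J52.

*Keywords.* Weak subgradient, path based target level algorithm, paraconvex function, lower complexity bound.

## 1. Introduction

This paper concerns the minimization of a Lipschitz function over a box by subgradient steps aimed at a target value. The function need not be convex or smooth, and its optimal value is unknown.

For convex problems, steps of this kind go back to Polyak [18]. The path based target level (PBTL) algorithm of Brännlund [4] places the target a certain gap below a record value. It halves the gap when the iterates travel farther than a path bound $R$ without sufficient descent. Its convergence was proved by Goffin and Kiwiel [13], and for incremental methods by Nedić and Bertsekas [17]. The related ballstep method of Kiwiel, Larsson and Lindberg [14] returns to the best point when the gap is reduced, and it lets its radius shrink as a power of the gap. We borrow both devices.

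For nonconvex problems, subgradient methods are best understood with prescribed stepsizes. Their cluster points are stationary on tame functions [10], and they need $O(\varepsilon^{-4})$ iterations on weakly convex functions [9]. Li and Pan [15] recently proved a matching lower bound on the dimension-free oracle complexity. When the optimal value is known, Polyak steps converge locally on sharp semismooth problems [6].

The weak subgradient method of Dinc Yalcin and Kasimbeyli [12] uses the supporting cones of Azimov and Gasimov [2]. Dinc Yalcin [11] combined it with the PBTL algorithm, stated convergence and rate results, and tested it on nonconvex problems. We know of no matching upper and lower bounds for the PBTL algorithm on a nonconvex class.

Our aim is to find the limits of such results. For the algorithm with a return step, we prove the following.

- With a constant path bound, all cluster points of the best points are stationary if the objective is semismooth (Proposition 1). Neither the return step nor the assumption on the objective can simply be omitted (Examples 1–3).
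- On paraconvex functions of order $1+\nu$, a constant path bound gives the exact worst-case order $\varepsilon^{-2-2/\nu}$. We also find the exact order when the path bound is proportional to a power $\beta\in[0,1)$ of the gap (Theorem 1(a)).
- The best exponent over all bounded sequences of path bounds is $3+1/\nu$, and one sequence attains it for at most one $\nu$ (Theorem 1(b), (c)).

The lower bounds assume a constant relaxation parameter, sufficiently large constants in the function class, and a cube whose dimension exceeds an absolute constant. The dimension does not grow as $\varepsilon\to0$. Unlike the bound in [15], ours concern a particular family of algorithms, and their exponents exceed $4$ when $\nu<1$. Finite differences are taken in the limit of zero difference step.

The hard functions are built by prescribing a run and interpolating it, as in Cartis, Gould and Toint [5]. To fit a long run into a fixed cube we place it along a snowflake curve, an idea that comes from Whitney's example [21].

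Section 2 contains the definitions and two tools for the constructions. Section 3 states the algorithm and proves the positive results. Section 4 gives the lower bounds and the examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathbb S\subset\mathbb R^n$ is a compact box with diameter $d_{\mathbb S}$, projection $P_{\mathbb S}$ and normal cone $N_{\mathbb S}$. The norm is Euclidean, and $B(x,r)$ is a closed ball. The function $f$ is locally Lipschitz near $\mathbb S$, and $\partial f$ is its Clarke subdifferential [7]. A point $x\in\mathbb S$ is *stationary* if $0\in\partial f(x)+N_{\mathbb S}(x)$.

### 2.1. Weak subgradients and stationarity

A pair $(v,c)\in\mathbb R^n\times\mathbb R_+$ is a *weak subgradient* of $f$ at $x$ on a set $U$ if
$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\qquad\text{for all }y\in U.$$

**Definition 1.** Let $0<\nu\le1$ and $\rho,L>0$. The class $\mathcal F(\nu,\rho,L)$ consists of the functions such that, for all $x,y\in\mathbb S$ and $g\in\partial f(x)$, we have $\|g\|\le L$ and
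$$f(y)\ge f(x)+\langle g,y-x\rangle-\rho\|y-x\|^{1+\nu}.\tag{1}$$
A point $x\in\mathbb S$ is *$\varepsilon$-stationary* if some $z\in\mathbb S$ satisfies
$$\|z-x\|\le\varepsilon^{1/\nu},\qquad \operatorname{dist}\big(0,\partial f(z)+N_{\mathbb S}(z)\big)\le\varepsilon .$$

Inequality (1) says that $(g,\rho r^\nu)$ is a weak subgradient on $\mathbb S\cap B(x,r)$ for every $r$. Such functions are called paraconvex, after Rolewicz [19]. The case $\nu=1$ gives the weakly convex functions and the usual notion of near stationarity [9].

Convergence without a rate needs much less.

**Assumption 1.** For every $\bar x\in\mathbb S$ and $\eta>0$ there is $r>0$ such that
$$f(\bar x)\ge f(x)+\langle g,\bar x-x\rangle-\eta\|\bar x-x\|\qquad\text{for all }x\in\mathbb S\cap B(\bar x,r),\ g\in\partial f(x).$$

This holds in every class $\mathcal F(\nu,\rho,L)$. It also holds for semismooth functions [16], which include all locally Lipschitz semialgebraic functions [3].

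### 2.2. Approximation of weak subgradients

Let $h_k=f(x_k)-f_k^{lev}$ be the height of the iterate above the target level. The stepsize in [11] is a multiple of $(h_k-c_kd_{\mathbb S})/\|v_k\|^2$, so it is positive only if $c_kd_{\mathbb S}<h_k$.

An exact weak subgradient on $\mathbb S$ with this property need not exist. Indeed, it would give the affine minorant $f(x_k)-c_kd_{\mathbb S}+\langle v_k,\cdot-x_k\rangle$. Hence $f(x_k)$ would exceed the convex envelope of $f$ by less than $h_k$.

The implementation in [11] sets $c_k=\theta h_k/d_{\mathbb S}$ with $\theta=1/2$, and computes $v_k$ by finite differences [11, Algorithm 1]. Where $f$ is continuously differentiable, the output tends to $\nabla f(x_k)+c_ke$ as the difference step tends to zero. Here $e\in\{-1,1\}^n$ is a sign vector, which we keep fixed. We put $b=\theta e/d_{\mathbb S}$ and absorb the factor $1-\theta$ into the relaxation parameter. This leads to the rule
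$$v_k=g_k+h_kb,\quad g_k\in\partial f(x_k),\qquad \alpha_k=\gamma\frac{h_k}{\|v_k\|^2},\quad 0<\gamma<2.\tag{2}$$

Our lower bounds hold for (2) with any fixed $b\in\mathbb R^n$, including $b=0$. The positive results allow more general directions.

**Assumption 2.** The stepsize is $\alpha_k=\gamma_kh_k/\|v_k\|^2$ with $0<\underline\gamma\le\gamma_k\le\bar\gamma<2$. For some constants $D$ and $\tau$,
$$\|v_k\|\le D,\qquad \operatorname{dist}\big(v_k,\partial f(x_k)+N_{\mathbb S}(x_k)\big)\le\tau h_k .$$

Rule (2) satisfies this assumption, since $h_k$ is bounded in the algorithm below. So does the stepsize of [11] with bounded exact weak subgradients, provided that $c_kd_{\mathbb S}\le\theta h_k$ for a fixed $\theta<1$. In that case $x_k$ minimizes $f-\langle v_k,\cdot\rangle+c_k\|\cdot-x_k\|$ over $\mathbb S$, so the distance above is at most $c_k$.

### 2.3. A curve and an interpolation lemma

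**Lemma 1.** *There are absolute constants $p\in\mathbb N$ and $K\ge1$ with the following property. For every $\lambda>0$ there is a $C^2$ curve $\Gamma_\lambda:\mathbb R\to\mathbb R^p$ with $\Gamma_\lambda(0)=0$, $\|\Gamma_\lambda'\|=1$, $\|\Gamma_\lambda''\|\le K/\lambda$ and*
$$K^{-1}\omega(|s-s'|)\le\|\Gamma_\lambda(s)-\Gamma_\lambda(s')\|\le K\omega(|s-s'|),\qquad \omega(s)=\min\{s,\sqrt{\lambda s}\}.\tag{3}$$

*Proof.* By Assouad's theorem [1], there are $K_0\ge1$ and a map $X$ from $\mathbb R$ into a finite-dimensional Euclidean space such that
$$K_0^{-1}|s-s'|^{1/2}\le\|X(s)-X(s')\|\le K_0|s-s'|^{1/2}.$$
Let $Y=X*\chi$, where $\chi$ is a smooth probability density supported in $[-1,1]$. Then $\|Y-X\|\le K_0$. The derivatives $Y^{(i)}(s)=\int(X(s-t)-X(s))\chi^{(i)}(t)\,dt$ are bounded for $i=1,2$.

Put $H=16K_0^4$ and consider the curve $(\cos(s/H),\sin(s/H),Y(s))$. It satisfies (3) with $\lambda=1$ and some constant. The lower bound comes from the first two coordinates when $|s-s'|\le H$, and from $Y$ otherwise. Its speed is bounded above and away from zero, and its second derivative is bounded.

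Reparametrize this curve by arclength and translate it to obtain $\Gamma_1$. Finally, put $\Gamma_\lambda(s)=\lambda\Gamma_1(s/\lambda)$. □

We use three consequences of (3). If $t=\|\Gamma_\lambda(s)-\Gamma_\lambda(s')\|$, then
$$t\le|s-s'|\le K^2(t+t^2/\lambda).\tag{4}$$
If moreover $s,s'\in[s_1,s_2]$, then
$$\|\Gamma_\lambda(s_1)-\Gamma_\lambda(s_2)\|\ge t/K^2.\tag{5}$$
Lastly,
$$\|\Gamma_\lambda(s)\|\le1/4\qquad\text{for }0\le s\le s_\lambda:=1/(16K^2\lambda).\tag{6}$$

A *hop of length $t$* leads from $\Gamma_\lambda(s)$ to the first later point of the curve at distance $t$ from it. That point exists because the curve is continuous and unbounded as $s\to\infty$.

**Lemma 2.** *Let $\mathbb S=[-1,1]^n$, and let $\Pi$ be the orthogonal projection onto a subspace $V$. Consider finitely many triples $(x_k,f_k,g_k)\in\mathbb S\times\mathbb R\times\mathbb R^n$ with $f_0=0$, and put $z_k=\Pi x_k$ and $w_k=\Pi g_k$. Suppose that $0<\varepsilon\le1\le A$ and that, for all $i,k$:*

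1. *the points $z_k$ are distinct, and $N_{\mathbb S}(x)\subset V^\perp$ for $x\in\mathbb S\cap B(x_k,1/4)$;*
2. *$\|w_k\|\ge\varepsilon$ and $\|g_k\|\le A$;*
3. *$\langle g_k-w_k,x_i-x_k\rangle\le0$;*
4. *$\|w_i-w_k\|\le A\|z_i-z_k\|^\nu$ and $|f_i-f_k-\langle w_k,z_i-z_k\rangle|\le A\|z_i-z_k\|^{1+\nu}$.*

*Then there is $f\in\mathcal F(\nu,\rho,L)$ that is $C^1$ near every $x_k$, satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, and for which no $x_k$ is $a_0\varepsilon$-stationary. The positive constants $\rho,L,a_0$ depend only on $A,n,\nu$.*

*Proof.* Conditions 2 and 4 bound $|f_k|$ in terms of $A$ and $n$. We use Whitney's extension theorem [20, Chapter VI, Theorem 4]. It states that bounded data satisfying condition 4 extend to a $C^1$ function $\varphi$ on $V$ with $\varphi(z_k)=f_k$, $\nabla\varphi(z_k)=w_k$ and
$$\|\nabla\varphi\|\le A',\qquad\|\nabla\varphi(z)-\nabla\varphi(z')\|\le A'\|z-z'\|^\nu .$$
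The constant $A'\ge1$ depends only on $A,n,\nu$.

Put $\eta=\varepsilon/(8d_{\mathbb S})$ and define
$$f(x)=\varphi(\Pi x)+\psi(x),\qquad \psi(x)=\max_k\big\{\langle g_k-w_k,x-x_k\rangle-\eta\|\Pi x-z_k\|^2\big\}.$$
At $x_i$ the term with index $i$ is zero, and the others are negative by conditions 1 and 3. This gives the required values, gradients and local smoothness.

The set $\partial\psi(x)$ is the convex hull of the gradients of the active terms. Hence every $\xi\in\partial\psi(x)$, $x\in\mathbb S$, satisfies
$$\|\Pi\xi\|\le\varepsilon/4,\qquad\|\xi\|\le A+1,\qquad\psi(y)\ge\psi(x)+\langle\xi,y-x\rangle-\eta\|y-x\|^2 .$$
It follows that $f\in\mathcal F(\nu,A'+1,A'+A+1)$.

Let $a_0=1/(4A')$, and let $x\in\mathbb S$ satisfy $\|x-x_k\|\le(a_0\varepsilon)^{1/\nu}$. Then $\|x-x_k\|\le1/4$ and $\|\nabla\varphi(\Pi x)-w_k\|\le\varepsilon/4$. By conditions 1 and 2, the projection onto $V$ of any element of $\partial f(x)+N_{\mathbb S}(x)$ has norm at least $\varepsilon/2>a_0\varepsilon$. □

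## 3. The PBTL Algorithm with a Return Step

We consider the problem of minimizing $f$ over $\mathbb S$. The index $j$ counts the halvings of the gap, so that $\delta_j=2^{-j}\delta_0$.

> **Algorithm 1.** PBTL algorithm, with or without return.
>
> Choose $x_0\in\mathbb S$, $\delta_0>0$ and path bounds $R_j>0$. Set $j=0$, $\sigma=0$, $x^{best}=x_0$ and $f^{ref}=f(x_0)$. For $k=0,1,\dots$:
>
> 1. If $f(x_k)<f(x^{best})$, set $x^{best}=x_k$.
> 2. *(Descent.)* If $f(x_k)<f^{ref}-\delta_j/2$, set $f^{ref}=f(x^{best})$ and $\sigma=0$, and go to Step 4.
> 3. *(Halving.)* If $\sigma>R_j$, set $f^{ref}=f(x^{best})$, $\sigma=0$ and $j\leftarrow j+1$. In the version *with return*, also replace $x_k$ by $x^{best}$.
> 4. Set $f_k^{lev}=f^{ref}-\delta_j$ and $h_k=f(x_k)-f_k^{lev}$.
> 5. Choose $v_k$ and $\alpha_k$. Set $x_{k+1}=P_{\mathbb S}(x_k-\alpha_kv_k)$ and $\sigma\leftarrow\sigma+\alpha_k\|v_k\|$.

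If $v_k=0$, we set $x_{k+1}=x_k$ and $\sigma=\infty$. With $R_j=R$ and no return, this is the level control of [11, Algorithm 2] without its stopping test.

A *group* consists of the steps between two consecutive resets of $\sigma$. *Stage $j$* consists of the groups with gap $\delta_j$. In stage $j$ we always have $h_k\ge\delta_j/2$. A point that passes the descent test is a best point, so in the version with return every group starts at $x^{best}$.

The analysis rests on a local form of the standard distance inequality.

**Lemma 3.** *Let Assumption 2 hold, and let $y\in\mathbb S$ and $\kappa>0$. Suppose that $\tau\|x_k-y\|\le1-\bar\gamma/2$ and that $\langle g,x_k-y\rangle\ge h_k+\kappa$ for all $g\in\partial f(x_k)$. Then $v_k\ne0$, and the point produced in Step 5 satisfies*
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\kappa\alpha_k .$$

*Proof.* Every element of $N_{\mathbb S}(x_k)$ has a nonnegative inner product with $x_k-y$. Therefore
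$$\langle v_k,x_k-y\rangle\ge h_k+\kappa-\tau h_k\|x_k-y\|\ge\bar\gamma h_k/2+\kappa>0 .$$
The projection is nonexpansive and $\alpha_k\|v_k\|^2\le\bar\gamma h_k$. Hence
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\alpha_k\langle v_k,x_k-y\rangle+\alpha_k\bar\gamma h_k,$$
and the claim follows. □

**Lemma 4.** *Let Assumption 2 hold, and put $\Delta=f(x_0)-\min_{\mathbb S}f$. Stage $j$ has at most $1+2\Delta/\delta_j$ groups, each with at most $1+2DR_j/(\underline\gamma\delta_j)$ steps. In particular, there are infinitely many halvings.*

*Proof.* Each descent lowers $f^{ref}$ by more than $\delta_j/2$. Each step adds at least $\underline\gamma\delta_j/(2D)$ to $\sigma$. □

We can now prove convergence. As in [6], semismoothness takes the place of the subgradient inequality. Here it is applied at a supposed nonstationary cluster point.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $R_j=R$. In the version with return, every cluster point of the sequence of best points is stationary. The same holds without return if $x_k=x^{best}$ for infinitely many $k$.*

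*Proof.* By Lemma 4, in both cases Step 5 is executed from the current best point infinitely often. Let $\bar x$ be a cluster point of the best points, so that $f(\bar x)=\inf_kf(x_k)$.

There are arbitrarily large $k$ for which $x_k=x^{best}$ and $x_k$ is arbitrarily close to $\bar x$. If the best point changes infinitely often, this follows by considering the times at which it changes. Otherwise the best point eventually equals $\bar x$.

Suppose that $\bar x$ is not stationary. By separation and the upper semicontinuity of $\partial f$, there are $\mu>0$ and a unit feasible direction $u$ at $\bar x$ such that $\langle g,u\rangle\le-\mu$ for all subgradients $g$ at points near $\bar x$. Choose $t>0$ so small that this inequality, and that of Assumption 1 with $\eta=\mu/12$, hold on $\mathbb S\cap B(\bar x,3t)$. We also require
$$y:=\bar x+tu\in\mathbb S,\qquad 2\tau t\le1-\bar\gamma/2,\qquad 4tD/\mu<R .$$

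Let $x_k\in B(y,2t)$ and $\delta_j\le\mu t/4$. Since $h_k\le f(x_k)-f(\bar x)+\delta_j$, every $g\in\partial f(x_k)$ satisfies
$$\langle g,x_k-y\rangle=\langle g,x_k-\bar x\rangle-t\langle g,u\rangle\ge f(x_k)-f(\bar x)-\frac{\mu t}4+\mu t\ge h_k+\frac{\mu t}2 .$$
Lemma 3 gives
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\mu t\alpha_k.\tag{7}$$

Start from a large $k$ with $x_k=x^{best}\in B(\bar x,t)$. By (7), all later iterates and best points stay in $B(y,2t)$, even after a return. Summing (7) between two consecutive later halvings gives $\sum\alpha_k\|v_k\|\le4tD/\mu<R$. The second of these halvings therefore cannot occur, which contradicts Lemma 4. □

We turn to the rate. For $0\le\beta<1$, put
$$E(\beta,\nu)=(2-\beta)\max\Big\{1+\frac1\nu,\ \frac2{1-\beta}\Big\}=\max\Big\{(2-\beta)\Big(1+\frac1\nu\Big),\ 2+\frac2{1-\beta}\Big\},\tag{8}$$
and let $E(1,\nu)=\infty$.

**Proposition 2.** *Let $f\in\mathcal F(\nu,\rho,L)$, let Assumption 2 hold, and let $R_j=R\delta_j^\beta$ with $0\le\beta<1$. For every $0<\varepsilon\le1$, the version with return has an $\varepsilon$-stationary best point at some iteration $k\le C\varepsilon^{-E(\beta,\nu)}$. The constant $C$ depends only on $\nu,\rho,L,d_{\mathbb S},\delta_0,R,\beta$ and the constants of Assumption 2.*

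*Proof.* Choose $a>0$ such that
$$4a\le1,\qquad\rho(4a)^\nu\le1/4,\qquad4a\tau\le1-\bar\gamma/2,\qquad4Da^{1-\beta}\le R .$$
Let $J$ be the first index with $\delta_J\le a\varepsilon^{\max\{1+1/\nu,\,2/(1-\beta)\}}$. We claim that a group in stage $J$ ends with a descent whenever its starting point $x$ is not $\varepsilon$-stationary.

Put $t=4\delta_J/\varepsilon\le4a\varepsilon^{1/\nu}$, and let $y$ minimize $f+\varepsilon\|\cdot-x\|$ over $\mathbb S\cap B(x,t)$. If $\|y-x\|<t$, the optimality condition at $y$ would make $x$ an $\varepsilon$-stationary point. Hence $\|y-x\|=t$ and $f(y)\le f(x)-4\delta_J$.

In this group $f(x_k)=f(x)-\delta_J+h_k$, and $\rho t^{1+\nu}\le\varepsilon t/4=\delta_J$. For $x_k\in B(y,t)$ and $g\in\partial f(x_k)$, inequality (1) gives
$$\langle g,x_k-y\rangle\ge f(x_k)-f(y)-\rho t^{1+\nu}\ge h_k+2\delta_J .$$
By Lemma 3 the group stays in $B(y,t)$, and $\sum\alpha_k\le t^2/(4\delta_J)=4\delta_J/\varepsilon^2$. Throughout the group, therefore,
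$$\sigma\le4D\delta_J/\varepsilon^2\le4Da^{1-\beta}\delta_J^\beta\le R_J .$$
This proves the claim.

The last group of stage $J$ ends with a halving, so it starts at an $\varepsilon$-stationary best point. By Lemma 4 and $\Delta\le Ld_{\mathbb S}$, stages $0,\dots,J$ contain $O(\sum_{j\le J}\delta_j^{\beta-2})=O(\delta_J^{\beta-2})$ steps. The definition of $J$ now gives the bound. □

## 4. Lower Bounds and Examples

### 4.1. Lower bounds

In this subsection $n\ge p+2$, where $p$ is the constant of Lemma 1, and $\mathbb S=[-1,1]^n$. The algorithm uses rule (2), and $\bar R=\sup_jR_j$ is finite. The letter $C$ denotes constants that depend only on $n,\nu,\gamma,b,\delta_0,\bar R$.

In each construction we prescribe points $x_k$, values $f_k$ and directions $v_k$ that obey Algorithm 1. We then apply Lemma 2 with $g_k=v_k-h_kb$. By induction, the algorithm reproduces the prescribed run on the resulting function. Every halving takes place at a best point, so the run is the same with and without return. No choice of subgradient is involved, because the function is $C^1$ near the iterates.

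The first construction shows the cost of large path bounds. Each descent uses up a fixed fraction of the allowed path.

**Proposition 3.** *There are $\rho,L,a>0$ such that, for every sufficiently large $J$, some $f\in\mathcal F(\nu,\rho,L)$ has the following property. Starting from $x_0=0$, none of the first $aR_J\delta_J^{-2}$ iterates is $a\delta_J^{\nu/(1+\nu)}$-stationary. All these iterates lie in the interior of $\mathbb S$.*

*Proof.* Choose a unit vector $q\perp b$ and a $p$-dimensional subspace $V$ orthogonal to $b$ and $q$. Put
$$\delta=\delta_J,\qquad\ell=\delta^{1/(1+\nu)},\qquad\varepsilon=\ell^\nu,\qquad M=\lceil R_J\varepsilon^2/\delta\rceil,\qquad\lambda=\varepsilon/M .$$
Thus $\delta=\varepsilon\ell$. For large $J$ we have $\ell\le\varepsilon\le\min\{1,\gamma\}/4$. Since $M\le(\bar R+1)\varepsilon/\ell$,
$$\ell/(\bar R+1)\le\lambda\le\varepsilon.\tag{9}$$
We regard $\Gamma_\lambda$ as a curve in $V$. The iterates will have the form $x_k=z_k+y_kq$ with $z_k\in V$ and $y_k\in\{0,\delta\}$. Two small constants $a_1,a_2$ are fixed below, in this order.

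*Step 1: reaching stage $J$.* In stage $j<J$, keep $y_k=0$ and move along the curve by hops of length $t_j=a_1\delta_j^{1/(1+\nu)}$. Prescribe
$$f_k=-\frac\delta4\cdot\frac k{k+1},\qquad v_k=-\gamma h_k\frac{x_{k+1}-x_k}{t_j^2}.$$
The formula for $f_k$ is also used at the point where stage $J$ begins.

These directions produce the prescribed hops. Every iterate is a new best point, no descent occurs, and $\delta_j/2\le h_k\le\delta_j$. If $a_1\le\gamma/2$, then
$$\varepsilon\le\|v_k\|=\gamma h_k/t_j\le2a_1^{-1-\nu}t_j^\nu.\tag{10}$$

The hops in stage $j$ have total length at most $\bar R+t_j$, and $\sum_jt_j\le4t_0$. If $t_0\le1$, then by (4) the curve parameter reaches at most
$$K^2(\bar R+1)(J+4t_0/\lambda).$$
Since $J\lambda\le J\varepsilon\to0$, we can fix $a_1$ so that this is at most $s_\lambda/2$ for all large $J$.

*Step 2: a block in stage $J$.* Let $a_2\le\gamma/8$ and put
$$m=\lfloor a_2R_J/(M\delta)\rfloor\le a_2\varepsilon^{-2}.$$
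A block consists of $m+1$ iterates. Its first iterate has $z_k=\bar z$ for a point $\bar z$ of the curve, called the *anchor*. The block moves in a unit direction $u\in V$, and its values are
$$f_k=f^{ref}-\varepsilon\langle u,z_k-\bar z\rangle.\tag{11}$$
In particular, it starts with $h_k=\delta$.

The first $m$ steps are short. For each of them, let $\alpha_k$ be the smaller positive root of
$$\delta^2/\alpha+\varepsilon^2\alpha=\gamma h_k .$$
If $\delta/2\le h_k\le\delta$, this root exists and lies in $[\delta/\gamma,4\delta/\gamma]$, because $\varepsilon\le\gamma/4$. Put
$$v_k=-\varepsilon u-(\delta/\alpha_k)q\ \text{ if }y_k=0,\qquad v_k=-\varepsilon u+(\delta/\alpha_k)q\ \text{ if }y_k=\delta .$$
Then $\alpha_k\|v_k\|^2=\gamma h_k$, as (2) requires.

Such a step switches $y_k$ to its other value, adds $\alpha_k\varepsilon u$ to $z_k$, and lowers $h_k$ by $\varepsilon^2\alpha_k$. Its length is at most $2\delta$. The $m$ short steps together lower $h_k$ by at most $4a_2\delta/\gamma\le\delta/2$, so the bounds on $h_k$ persist and no descent occurs. They move $z_k$ by at most $4a_2\ell/\gamma$.

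The last step of the block is long. It uses $v_k=-\varepsilon u$ and has length $\gamma h_k/\varepsilon\in[\gamma\ell/2,\gamma\ell]$.

The whole block therefore displaces $z_k$ by $t_*u$, where $t_*\in[\gamma\ell/2,3\ell]$ does not depend on $u$ or on the block. We choose $u$ so that this displacement is the hop of length $t_*$ from $\bar z$. Its endpoint is the next anchor.

*Step 3: the groups.* A group consists of $M$ blocks. The point reached after each of the first $M-1$ blocks receives the value $f^{ref}$. The point reached after the last block receives the value $f^{ref}-\delta$.

Before the last long step of the group,
$$\sigma\le2\delta mM+2\ell(M-1)\le2a_2R_J+2\varepsilon R_J\le R_J .$$
After that step the descent test succeeds, and it is made before the path test. So there is no halving, and the next group starts with $h_k=\delta$.

By (4) and (9), each block advances the curve parameter by at most $C\ell$. Since $s_\lambda/2=M/(32K^2\varepsilon)$, we can complete $\lfloor1/(C\delta)\rfloor$ groups without passing $s_\lambda$. Each group has $M(m+1)\ge a_2R_J/\delta$ iterates. The number of prescribed iterates is therefore at least a constant multiple of $R_J\delta^{-2}$. By (6) they lie in $B(0,1/2)$, so the projection is inactive.

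*Step 4: interpolation.* We check the conditions of Lemma 2. The normal cones in condition 1 are trivial. Since $b\perp V$, we have $w_k=v_k$ in Step 1 and $w_k=-\varepsilon u$ in Step 2. Condition 2 follows from (10), $\delta/\alpha_k\le\gamma$ and $h_k\le\delta_0$.

All differences $x_i-x_k$ are orthogonal to $b$. The $q$-component of $v_k$ is nonpositive when $y_k=0$ and nonnegative when $y_k=\delta$. This gives condition 3.

Within a block the points $z_k$ are distinct, and both left-hand sides in condition 4 vanish by (11). It remains to compare different blocks. For this purpose we treat each iterate of Step 1 as a block that is its own anchor.

Call the length of the hop leaving an anchor the *size* of its block. All sizes are at least $\ell/C$, and consecutive sizes differ by a factor of at most $C$. In a block of size $t$ we have $\|w_k\|\le Ct^\nu$. These constants do not depend on $a_2$.

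Let $i$ and $k$ belong to different blocks, with anchors $\Gamma_\lambda(s)$ and $\Gamma_\lambda(s')$ at distance $r$. Apply (5) to the first and last hops between these anchors. It shows that both sizes are at most $Cr$, and hence
$$\ell\le Cr,\qquad\|w_i\|+\|w_k\|\le Cr^\nu.\tag{12}$$
We now fix $a_2$ so small that $4a_2\ell/\gamma\le r/4$ for all such pairs. Then $\|z_i-z_k\|\ge r/2>0$.

Each complete group of stage $J$ lowers the value by $\delta$ and advances the parameter by at least $M\gamma\ell/2$. Using (4), (9), (12) and $r\le1$, we obtain
$$|f_i-f_k|\le2\delta+\frac{2\delta|s-s'|}{\gamma M\ell}=2\ell^{1+\nu}+\frac2\gamma\lambda|s-s'|\le2\ell^{1+\nu}+C(\varepsilon r+r^2)\le Cr^{1+\nu}.$$
Together with (12), this proves condition 4. Lemma 2 completes the proof. □

The second construction shows the cost of small path bounds. They make the gap shrink too early.

**Proposition 4.** *Suppose that $R_j\le R\delta_j^\beta$ for all $j$, where $0\le\beta<1$. There are $\rho,L,a>0$ such that, for every sufficiently small $\varepsilon$, some $f\in\mathcal F(\nu,\rho,L)$ and $x_0\in\mathbb S$ have the following property. None of the first $a\varepsilon^{-2-2/(1-\beta)}$ iterates is $a\varepsilon$-stationary. The constants $\rho$ and $L$ do not depend on $\beta$ or $R$.*

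*Proof.* Let $q$ be the last coordinate vector, and let $V$ be a $p$-dimensional subspace orthogonal to $b$ and $q$. We use the curve $\Gamma=\Gamma_\varepsilon$ in $V$. Put $x_k=-q+z_k$, where $z_k=\Gamma(s_k)$, $s_0=0$, and $z_{k+1}$ is reached from $z_k$ by a hop of length $\varepsilon h_k$. Prescribe $f_0=0$ and
$$w_k=-\frac{z_{k+1}-z_k}{h_k},\qquad v_k=w_k+\sqrt{\gamma-\varepsilon^2}\,q,\qquad f_{k+1}=f_k-\varepsilon^2h_k .$$

Then $\|w_k\|=\varepsilon$, $\|v_k\|^2=\gamma$ and $\alpha_k=h_k$. As long as $\|z_{k+1}\|\le1/4$, the projection removes exactly the $q$-component of the step, so the data obey Algorithm 1. Every iterate is a new best point, and $\delta_j/2\le h_k\le\delta_j$ in stage $j$. In particular, $h_{k+1}\le2h_k$. By (4),
$$\varepsilon h_k\le s_{k+1}-s_k\le C\varepsilon h_k.\tag{13}$$

*Length of the run.* Each step adds $\sqrt\gamma\,h_k$ to $\sigma$. The decrease of the value within a group of stage $j$ is therefore
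$$\varepsilon^2\sigma/\sqrt\gamma\le\varepsilon^2(R_j/\sqrt\gamma+\delta_j).$$
Let $J$ be the first index with $\delta_J^{1-\beta}<4R\varepsilon^2/\sqrt\gamma$. For $j<J$ and $\varepsilon\le1/2$, the decrease above is at most $\delta_j/2$. So the first $J$ groups all end with halvings. For every $N$, it follows that
$$\sum_{k<N}h_k\le CJ+N\delta_J .$$

Here $J=O(\log(1/\varepsilon))$. Take $N=\lfloor a_1\varepsilon^{-2}\delta_J^{-1}\rfloor$ with a small constant $a_1$. For small $\varepsilon$, (13) gives $s_N\le1/(16K^2\varepsilon)$. By (6), $\|z_k\|\le1/4$ for all $k\le N$. The number $N$ has order $\varepsilon^{-2-2/(1-\beta)}$.

*Interpolation.* The points $z_k$ are distinct by (3), and the normal cones near the iterates are contained in the span of $q$. Also $g_k-w_k\in V^\perp$ and $x_i-x_k\in V$. So conditions 1–3 of Lemma 2 hold.

Since $\|z_i-z_k\|\le1$, it suffices to prove condition 4 with $\nu=1$. Let $k<i<N$, and put $s=s_i-s_k$ and $r=\|z_i-z_k\|$.

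If $s\ge\varepsilon$, then (3) gives $\varepsilon\le Kr$ and $\varepsilon s\le K^2r^2$. Condition 4 follows from $\|w_i\|=\|w_k\|=\varepsilon$ and $|f_i-f_k|\le\varepsilon s$.

If $s<\varepsilon$, then $s\le Kr$. For $k\le l\le i$ we have $s_{l+1}-s_l\le Cs$, where the case $l=i$ uses (13) and $h_i\le2h_{i-1}$. The mean of $\Gamma'$ over $[s_l,s_{l+1}]$ is within $K(s_{l+1}-s_l)/(2\varepsilon)$ of the unit vector $\Gamma'(s_l)$. Normalizing the mean at most doubles this distance, so
$$\|w_l+\varepsilon\Gamma'(s_l)\|\le K(s_{l+1}-s_l)\le Cs .$$
Since $\|\varepsilon\Gamma''\|\le K$, any two of $w_k,\dots,w_i$ differ by at most $Cs$. Moreover, $f_{l+1}-f_l=\langle w_l,z_{l+1}-z_l\rangle$. For $w\in\{w_k,w_i\}$ we get
$$|f_i-f_k-\langle w,z_i-z_k\rangle|\le\sum_{l=k}^{i-1}\|w_l-w\|\,\|z_{l+1}-z_l\|\le Cs^2\le Cr^2 .$$
Thus condition 4 holds, and Lemma 2 applies. □

Let $T_\nu(\varepsilon)$ be the supremum of the index of the first $\varepsilon$-stationary iterate. The supremum is over all $f\in\mathcal F(\nu,\rho,L)$, all starting points and all choices of subgradients in (2).

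**Theorem 1.** *Let $n\ge p+2$, $\mathbb S=[-1,1]^n$ and $0<\nu\le1$. Fix $\gamma\in(0,2)$, $b\in\mathbb R^n$, $\delta_0>0$ and a bounded sequence of positive path bounds $R_j$. For all sufficiently large $\rho$ and $L$, Algorithm 1 with rule (2) has the following properties.*

*(a) If $R_j=R\delta_j^\beta$ with $0\le\beta<1$, the version with return satisfies*
$$T_\nu(\varepsilon)=\Theta\big(\varepsilon^{-E(\beta,\nu)}\big)\qquad(\varepsilon\to0).$$
*For a constant path bound this is $\Theta(\varepsilon^{-2-2/\nu})$.*

*(b) For an arbitrary bounded sequence, put $\beta=\min\{1,\liminf_j\log R_j/\log\delta_j\}$. With or without return,*
$$\limsup_{\varepsilon\to0}\frac{\log T_\nu(\varepsilon)}{\log(1/\varepsilon)}\ge E(\beta,\nu).$$

*(c) The exponent on the left in (b) is at least $3+1/\nu$, and equality requires $\beta=(1-\nu)/(1+\nu)$. Hence one sequence of path bounds gives equality for at most one $\nu$.*

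*Proof.* (a) The upper bound is Proposition 2. Assumption 2 holds uniformly, with $\tau=\|b\|$ and $D=L+\|b\|(Ld_{\mathbb S}+\delta_0)$.

For the lower bound, apply Proposition 3 with the largest $J$ such that $a\delta_J^{\nu/(1+\nu)}\ge\varepsilon$. This gives the first term of the last maximum in (8). Proposition 4 gives the second term.

(b) We have $\beta\ge0$ because the sequence is bounded. If $\beta<1$, then $R_J=\delta_J^{\beta+o(1)}$ along a subsequence, and Proposition 3 gives the exponent $(2-\beta)(1+1/\nu)$.

If $\beta'=0$ or $0<\beta'<\beta$, then $R_j\le R\delta_j^{\beta'}$ for some $R$ and all $j$. Proposition 4 gives the exponent $2+2/(1-\beta')$. Taking the supremum over these $\beta'$ proves (b), including the case $\beta=1$.

(c) The first term of the last maximum in (8) is strictly decreasing in $\beta$, and the second is strictly increasing. They agree at $\beta=(1-\nu)/(1+\nu)$, where both equal $3+1/\nu$. □

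**Remark 1.** For $\beta\le(1-\nu)/(1+\nu)$, Proposition 3 alone gives the lower bound in (a). This range includes the constant path bound of [11], so in that case the hard run never touches the boundary. Proposition 4 does use a face of the box. It relies on the fact that Step 5, like [11], measures a step before projection.

### 4.2. Examples

In the following examples the path bound is a constant $R$ and the directions obey (2). The first two show what can happen without return.

**Example 1 (convergence to the maximizer of a linear function).** Let $\mathbb S=[0,1]^n$, $e=(1,\dots,1)$ and $f(x)=-\langle e,x\rangle$. As in [11], take $\theta=1/2$ and $\delta_0=|f(x_0)|$. Finite differences are exact for this function, and
$$v_k=\Big(\frac{h_k}{2\sqrt n}-1\Big)e .$$
Let $n\ge5$ and $R\ge\sqrt n$. Choose any $x_0\ne e$ with $\langle e,x_0\rangle>2\sqrt n$.

By induction, throughout the first group $f(x_k)\ge f(x_0)$ and $h_k\ge\delta_0>2\sqrt n$. So $v_k$ is a positive multiple of $e$, and $x_k=P_{\mathbb S}(x_0-\sigma e/\sqrt n)$. At the first halving $\sigma>\sqrt n$, and hence $x_k=0$. Without return, $h_k=\langle e,x_0\rangle+\delta_j>2\sqrt n$ from then on.

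The iterates therefore stay at the maximizer $0$, and the best point remains the nonstationary point $x_0$. Thus the conclusion of [11, Proposition 1] does not carry over to the computed directions, contrary to [11, Remark 2]. The cause is that the shift $c_ke$ has norm $c_k\sqrt n$, whereas the scalar part is only $c_k$.

**Example 2 (exact gradients).** Let $\mathbb S=[-1,1]$, $b=0$ and $f(x)=-\exp(-Ax^2)$. The only stationary point is the minimizer $0$. Fix any $\gamma,\delta_0,R$ and $x_0\in(0,1)$.

For large $A$, the first step has length $\gamma\delta_0\exp(Ax_0^2)/(2Ax_0)>2$, so $x_1=-1$. At either endpoint $h_k\ge f(1)-f(x_0)$. The next step points into $\mathbb S$, and for large $A$ its length is at least
$$\gamma\,\frac{\exp(A(1-x_0^2))-1}{2A}>2 .$$
Without return, the iterates alternate between $-1$ and $1$ forever. The same happens for all starting points near $x_0$.

The last example shows that the return step does not suffice for all Lipschitz functions. Other pathologies of subgradient dynamics on this class are given in [8].

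**Example 3 (failure without Assumption 1).** Fix $\gamma,\delta_0,R$, and let $b=0$ and $\kappa=1+6/\gamma$. Put
$$Z=\{\gamma(4^i-1)\delta_j/6:\ i\ge1,\ j\ge0\}.$$
The accumulation points of $Z$ are $0$ and the numbers $2^l\gamma\delta_0/6$, $l\in\mathbb Z$. None of them belongs to $Z$, because $4^i-1$ is odd and greater than $1$.

We may therefore choose disjoint intervals in $(0,\infty)$ centered at the points of $Z$. On each interval, add to the function $\kappa s$ a sawtooth with slopes $\pm(\kappa+1)$ that vanishes at the center and at both ends, and decreases at the center. The result is a Lipschitz function $\varphi$ with $\varphi(s)=\kappa s$ and $\varphi'(s)=-1$ on $Z$. Also $\varphi(0)=0$ and $-1\in\partial\varphi(0)$.

Let $f(s,t)=\varphi(s)+t$ on $[-H,H]^2$, where $H>4R+\delta_0$. Run the version with return from the origin, with $v_k=(-1,1)$. Each step adds $(\gamma h_k/2)(1,-1)$ to the iterate and multiplies $h_k$ by $4$. After $i$ steps of stage $j$, the iterate is $(s,-s)$ with $s=\gamma(4^i-1)\delta_j/6$, so $(-1,1)$ is indeed a subgradient there.

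The value at this point is $(4^i-1)\delta_j\ge0$, and the stage ends before the boundary is reached. The best point is therefore always the origin. It is not stationary, because every subgradient of $f$ has second coordinate $1$.

## 5. Conclusion

With a return step and a constant path bound, the PBTL algorithm reaches stationarity on semismooth objectives. Without the return step it can fail on a smooth function of one variable. With the shifted directions of [11], it can then fail even on a linear function.

In the setting of Theorem 1, the algorithm with return and a constant path bound has exact worst-case order $\varepsilon^{-2-2/\nu}$ on paraconvex functions. No bounded sequence of path bounds improves this exponent when $\nu=1$. When $\nu<1$, the exponent can be lowered to $3+1/\nu$ and no further, and the path bounds must be adapted to $\nu$ to reach it. We have not determined the exact rates in the lowest dimensions, or the effect of a fixed positive difference step.
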